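# Learning Deep Graph Neural Networks with Boundary Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial-time algorithm is given for recovering all the weights of a ReLU graph neural network (GNN) of any fixed depth. The data are Gaussian node features and noisy scalar labels on one regular, locally tree-like graph whose degree exceeds a polynomial in the width and condition number of the network. The teacher centers its hidden features, and its weights may be arbitrary well-conditioned matrices. It is shown that moments of the features on the boundary of the receptive field expose each layer as a separate low-rank tensor. Approximate gradient descent, started from the decompositions of these tensors, then converges linearly to the true weights up to statistical error. The required degree does not depend on the target accuracy, and the required number of labels does not depend on the degree.

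## 1 Introduction

GNNs are a standard tool for prediction on citation networks, molecules and recommender systems. They alternate between aggregating features over neighborhoods and applying a learned nonlinear map. In practice this is repeated several times, so that a prediction can use information from several hops away.

The theory of training such networks has concentrated on one round. In the teacher–student model, labels come from an unknown network and the task is to recover its weights. Efficient recovery is known for GNNs with one hidden layer, and Zhang et al. (2020) leave several hidden layers as an open direction. The obstacle is familiar from fully connected networks: the moments of a deep network mix the weights of all its layers, and the loss is far from convex.

In this paper, we solve the recovery problem at every fixed depth on locally tree-like graphs of large degree. The graph itself separates the layers. In a network of depth $L$, a node at distance exactly $L$ from a labeled node reaches the label along a single path. Two such paths first meet in a definite layer, and the joint effect of their endpoints measures the curvature of that layer.

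### 1.1 Main Contributions

The first contribution is a family of moments, one for each layer, that are close to low-rank tensors. Their factors determine the weights of that layer. Scalar labels suffice, and the weights need not be random or generic.

The second contribution is the removal of the bias of these moments, which is governed by the degree and does not decrease with more data. We prove that the network is linear in its weights, up to a small relative error, on a ball whose radius is independent of the degree. An approximate gradient method converges linearly in this ball.

The third contribution is a finite-sample bound with the optimal dependence on the accuracy, up to logarithms. To our knowledge, this is the first recovery guarantee for GNNs with more than one nonlinear message-passing layer that is polynomial in the width. The precise statement is Theorem 2.

**Theorem 1 (Main Theorem, informal).** *Fix the depth. On a regular, locally tree-like graph of sufficiently large polynomial degree, every well-conditioned ReLU GNN with centered hidden features can be recovered to any accuracy in polynomial time.*

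### 1.2 Related Work

For GNNs with one hidden layer, Zhang et al. (2020) combine tensor initialization with accelerated gradient descent. Li, Zou and Zhong (2021) use an approximate gradient with a precomputed matrix, followed by renormalization, as Cao and Gu (2019) did for convolutional networks. Our refinement step has this form. Awasthi, Das and Gollapudi (2021) analyze gradient descent for one ReLU round and for deep linear GNNs. Recent statistical results for node-level prediction (Chen et al. 2026; Keriven and Viegas 2026) concern generalization rather than efficient recovery.

For deep ReLU networks without a graph, the algorithm of Chen, Klivans and Meka (2021) is exponential in the size of the network. Daniely, Srebro and Vardi (2023) give cryptographic hardness at depth three, for networks with biases, even with Gaussian inputs and non-degenerate weights. Tang et al. (2026) recover input-convex polynomial networks using active queries.

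The closest deep result is that of Oymak and Soltanolkotabi (2021). They show that a moment tensor of a deep non-overlapping convolutional network, with one large kernel per layer, is approximately of rank one. Yang et al. (2026) use Stein's identity to estimate the span of the first-layer filters of a non-overlapping network. Here each layer has many channels, receptive fields overlap, and all layers are recovered with vanishing error.

Several tools are borrowed. Tensor initialization for shallow networks is developed by Janzamin, Sedghi and Anandkumar (2015) and Zhong et al. (2017). Deleting an edge to create independence is the cavity method (Mézard, Parisi and Virasoro 1987). The first inequality in Lemma 2 is known for factors of i.i.d. processes (Lyons and Nazarov 2011; Backhausz, Szegedy and Virág 2015), and we include a short proof.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $s_{\min}$ for the least singular value. The depth is $L$, the width is $d\ge2$, the condition parameter is $\kappa\ge1$, and the degree is $\Delta$.

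The constants $C,c>0$ depend only on $L$, and $K$ stands for $(2d\kappa)^C$. They may change from line to line but never depend on $\Delta$. We write $Y\approx Y'$ if $\|Y-Y'\|_2\le K\Delta^{-c}$. Running times count real arithmetic operations, eigendecompositions and Gaussian draws.

## 2 The Deep Graph Neural Network

### 2.1 Node-level GNN with $L$ Layers

The graph is $\Delta$-regular, with adjacency matrix $A$. Its nodes carry independent features $x_v\sim\mathcal N(0,I_d)$, collectively denoted by $X$. Let $S=(A+I)/\sqrt\Delta$ and $\sigma(t)=\max(t,0)$. For parameters $\theta=(W_1,\dots,W_L,a)$, with $W_\ell\in\mathbb R^{d\times d}$ and $a\in\mathbb R^d$, set $h^0_v=x_v$ and

$$
m_v^\ell=\sum_uS_{vu}h_u^{\ell-1},\qquad z_v^\ell=W_\ell m_v^\ell,\qquad h_v^\ell=\sigma(z_v^\ell)-\mu_\ell .
$$

The output at a node $o$ is $f_\theta=a^\top h_o^L$. The centering vector is $\mu_\ell=\mathbb E\,\sigma(z_v^\ell)$, computed on the infinite $\Delta$-regular tree $\mathbb T$.

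This is the network of Kipf and Welling (2017) with the population version of the mean subtraction in PairNorm (Zhao and Akoglu 2020). Without centering, the mean of an aggregated message would exceed its fluctuation by a factor of order $\sqrt\Delta$. By homogeneity, the usual normalization $(A+I)/(\Delta+1)$ only multiplies the output by a known constant.

Homogeneity also lets us give every row of every $W_\ell$ unit norm. Reordering hidden units does not change the output, so we measure error by $\operatorname{dist}(\theta,\theta')$, the minimum of $|\theta-\theta'|$ over such reorderings.

### 2.2 Assumptions

**Assumption 1.** The teacher $\theta_*$ belongs to the set $\Theta(\kappa)$ of parameters with unit rows, $s_{\min}(W_\ell)\ge1/\kappa$ for all $\ell$, and $1/\kappa\le|a_j|\le\kappa$ for all $j$.

**Assumption 2.** There are $n$ labeled nodes whose balls of radius $L$ are disjoint and induce trees.

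Such nodes can be chosen greedily in any $\Delta$-regular graph with girth at least $2L+2$ and at least $2n\Delta^{2L}$ nodes. They also exist with high probability in a random regular graph of sufficiently large size $\operatorname{poly}(n,\Delta^L)$. We identify each ball with the ball around a root $o$ of $\mathbb T$.

**Assumption 3.** The pairs $(X,y)$ of ball features and label are i.i.d. over the labeled nodes. The residual $\xi=y-f_{\theta_*}(X)$ satisfies $\|\xi\|_4\le\nu$ and $\|\mathbb E[\xi\mid X]\|_2\le\beta$.

Independent mean-zero noise has $\beta=0$. A positive $\beta$ allows misspecification.

## 3 Algorithm and Main Results

### 3.1 Algorithm Design

Let $V_\ell$ be the set of nodes at distance $L-\ell$ from $o$, so that $V_0$ is the boundary of the receptive field. For $v\in V_\ell$, abbreviate $m_v^\ell,z_v^\ell,h_v^\ell$ to $m_v,z_v,h_v$.

Let $\varphi_v$ be the sum of the features of the boundary nodes below $v$, divided by the square root of their number. Then $\varphi_v\sim\mathcal N(0,I_d)$. Write $\varphi=\varphi_o$ and

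$$
\Psi_\ell=|V_\ell|^{-1/2}\sum_{v\in V_\ell}(\varphi_v\varphi_v^\top-I).
$$

For the last layer, define a $d\times d\times d^2$ array of polynomials by

$$
P(\varphi,m;M)_{rs}=(\varphi_r-\mathsf D_r)(\varphi_s-\mathsf D_s)[mm^\top],\qquad 
\mathsf D_r=\frac{\partial}{\partial\varphi_r}+\sum_iM_{ir}\frac{\partial}{\partial m_i}.
$$

With $f=f_\theta$ and $M_\ell=\mathbb E[m_v\varphi_v^\top]$ for $v\in V_\ell$, the *boundary moments* are

$$
U_1=\mathbb E[f\varphi^\top],\qquad U_2=\mathbb E[f(\varphi\varphi^\top-I)],
$$

$$
T_\ell=\mathbb E[f\,\Psi_\ell\otimes\varphi]\quad(\ell<L),\qquad T_L=\mathbb E[f\,P(\varphi,m_o;M_L)].
$$

In the algorithms, every empirical average uses a fresh batch of labeled nodes. Expectations under known weights need no labels and are computed by simulation. The map $\Pi$ normalizes each row of each weight matrix and leaves $a$ unchanged.

**Algorithm 1: Layerwise Initialization**

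1. Form empirical versions $\hat U_1,\hat U_2$, with $y$ in place of $f$.
2. For $\ell=1,\dots,L$:
   - Use $\hat W_1,\dots,\hat W_{\ell-1}$ to compute $\hat m_v$ for $v\in V_\ell$, and set $\hat M_\ell=\mathbb E[\hat m_v\varphi_v^\top]$.
   - Form $\hat T_\ell$ empirically, using $\hat m_o$ and $\hat M_L$ if $\ell=L$.
   - Decompose $\hat T_\ell$ into $d$ rank-one terms by Result 1 of the appendix. Let $\hat b_j$ be the normalized first factor of term $j$, and let $\hat g_j$ be the contraction of that term with $\hat b_j\otimes\hat b_j$.
   - Let $(\hat b_j^*)$ be the basis dual to $(\hat b_j)$. Let $s_j$ be the sign of $\hat g_j^\top\hat U_2\hat b_j^*$ if $\ell<L$, and of $(\operatorname{Tr}\hat g_j)\hat U_1\hat b_j^*$ if $\ell=L$.
   - Let row $j$ of $\hat W_\ell$ be the normalization of $s_j\hat b_j^\top\hat M_\ell^{-1}$.
3. Set $\hat a^\top=\hat U_1(\mathbb E[\hat h_o\varphi^\top])^{-1}$ and return $\theta_0=(\hat W_1,\dots,\hat W_L,\hat a)$.

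**Algorithm 2: Approximate Gradient Refinement**

1. Let $\mathcal T$ be the space of parameter directions whose matrix rows are orthogonal to the corresponding rows of $\theta_0$. Let the columns $q_i$ of $Q$ be an orthonormal basis of $\mathcal T$.
2. Define $\psi_i=(f_{\theta_0+\rho q_i}-f_{\theta_0})/\rho$ and $\Xi=\mathbb E[\psi\psi^\top]$. The inverse-polynomial step $\rho$ is fixed in the proof of Theorem 3.
3. For $\lceil\log_2(2/\varepsilon)\rceil$ iterations, update
$$
\theta_{t+1}=\Pi\Big(\theta_t+Q\,\Xi^{-1}\operatorname{avg}\big[\psi\,(y-f_{\theta_t})\big]\Big).
$$

### 3.2 Convergence Analysis

The analysis uses the following quantities, for $v\in V_\ell$ and $1\le\ell\le L$.

The gate matrix is $\Gamma_v=\operatorname{diag}(\mathbf 1\{z_{v,j}>0\})$. Its mean is $D_\ell$, with diagonal entries $D_{\ell,j}$. The matrix $B_\ell=W_\ell M_\ell$ has rows $b_{\ell,j}^\top$.

Complete $\varphi_v$ to an orthonormal system of Gaussian coordinates. Let $\partial_v$ be the Jacobian in $\varphi_v$ with the other coordinates fixed, and let $\zeta_v$ be the average of $m_v$ over $\varphi_v$. Thus $\zeta_v$ is independent of $\varphi_v$. Put

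$$
\bar m_v=\zeta_v+M_\ell\varphi_v,\qquad \bar z_v=W_\ell\bar m_v,
$$

and let $p_{\ell,j}$ be the density of $\bar z_{v,j}$ at zero.

A *field* is a family $(F_v)_{v\in\mathbb T}$ of square-integrable functions of $X$ that commutes with the automorphisms of $\mathbb T$, where $F_v$ depends on a bounded ball around $v$. We write $\|F\|_2=\|F_o\|_2$. A field is $\Lambda$-Lipschitz if

$$
\sum_v|F_v(X)-F_v(X')|^2\le\Lambda^2|X-X'|^2
$$

whenever $X$ and $X'$ differ at finitely many nodes.

### 3.3 Useful Lemmas

The lemmas below outline the proof. The first two hold for all parameters of norm at most $K$. The others assume parameters in $\Theta(2\kappa)$ and $\Delta\ge K$.

**Lemma 1 (Deleting edges).** *The fields $m^\ell,z^\ell,h^\ell$ are centered and $K$-Lipschitz. Delete at most two edges of $\mathbb T$, and let $Z$ be the component of $v$. Then $z_v^\ell\approx\mathbb E[z_v^\ell\mid X_Z]$.*

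**Lemma 2 (Aggregation).** *Every centered field satisfies $\|SF\|_2\le3\|F\|_2$. Consequently, $m^\ell,z^\ell,h^\ell$ and $f_\theta$ are $K$-Lipschitz as maps from $\theta$ to $L^2$.*

**Lemma 3 (Linear response).** *For $1\le\ell\le L$ and $v\in V_\ell$:*

- *(a) $\partial_vm_v\approx M_\ell$ and $s_{\min}(M_\ell)\ge1/K$. If $\ell\ge2$, then $M_\ell\approx D_{\ell-1}B_{\ell-1}$.*
- *(b) $m_v\approx\bar m_v$.*
- *(c) $\mathbb P(|z_{v,j}|\le\tau)\le K(\tau+\Delta^{-c})$ for all $\tau\ge0$. If $z'\approx z_v$, then the gate matrix $\Gamma'$ of $z'$ satisfies $\Gamma'\approx\Gamma_v$.*
- *(d) $D_{\ell,j}$ and $p_{\ell,j}$ lie in $[1/K,K]$.*

**Lemma 4 (One tensor per layer).** *There are vectors $g_{\ell,j}\in\mathbb R^d$ for $\ell<L$, and matrices $g_{L,j}\in\mathbb R^{d\times d}$, such that*

$$
T_\ell\approx\sum_jp_{\ell,j}\,b_{\ell,j}\otimes b_{\ell,j}\otimes g_{\ell,j}\qquad(1\le\ell\le L),
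$$

$$
U_2\approx\sum_jD_{\ell,j}\,g_{\ell,j}b_{\ell,j}^\top\quad(\ell<L),\qquad 
U_1\approx\sum_ja_jD_{L,j}\,b_{L,j}^\top .
$$

*The norms $|g_{\ell,j}|$ lie in $[1/K,K]$, and $a_j\operatorname{Tr}g_{L,j}\ge1/K$. For $i\ne j$, the lines spanned by $g_{\ell,i}$ and $g_{\ell,j}$ form an angle of at least $1/K$.*

**Lemma 5 (Initialization and identifiability).** *Suppose every scalar average $\operatorname{avg}[y\chi]$ in Algorithm 1 is within $\gamma\le1/K$ of $\mathbb E[f_\theta\chi]$. Then, with probability at least $0.99$,*

$$
\operatorname{dist}(\theta_0,\theta)\le K(\gamma+\Delta^{-c}).
$$

*Moreover, all $\theta,\theta'\in\Theta(2\kappa)$ satisfy*

$$
\operatorname{dist}(\theta,\theta')\le K\big(\|f_\theta-f_{\theta'}\|_2+\Delta^{-c}\big).\tag{1}
$$

**Lemma 6 (Linearization in the weights).** *There is a linear map $J$ from parameter directions to $L^2$, of norm at most $K$, with the following property. If $\alpha\in(0,1)$, $\Delta\ge(K/\alpha)^C$ and $|e|\le(\alpha/K)^C$, then*

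$$
\|f_{\theta_*+e}-f_{\theta_*}-Je\|_2\le\alpha|e|.
$$

We now state the main result.

**Theorem 2.** *For every $L$ there is a constant $C$ such that the following holds with $K=(2d\kappa)^C$. Suppose Assumptions 1–3 hold, $\Delta\ge K$ and $\beta\le1/K$. Let $\varepsilon\in(0,1)$ and*

$$
n\ge K\left(1+\frac{\nu^2}{\varepsilon^2}\right)\log^3\frac2\varepsilon .
$$

*Then Algorithm 1 followed by Algorithm 2 runs in time $\operatorname{poly}(n,\Delta^L,1/\varepsilon)$. With probability at least $0.95$, it returns $\hat\theta$ such that*

$$
\operatorname{dist}(\hat\theta,\theta_*)\le\varepsilon+K\beta .
$$

**Corollary 1 (Wide inputs).** *Suppose instead that $W_1\in\mathbb R^{d\times d_{\rm in}}$ with $d_{\rm in}\ge d$. The same error bound is attained in polynomial time, with probability at least $0.9$, from*

$$
K(1+\nu^2)\,\varepsilon^{-2}\big(d_{\rm in}^2+\log^3(2/\varepsilon)\big)
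$$

*labels. Neither $K$ nor the required degree depends on $d_{\rm in}$.*

**Remark 1.** Without noise, the label bound in Theorem 2 is polylogarithmic in $1/\varepsilon$. With Gaussian noise, the factor $\nu^2/\varepsilon^2$ is necessary up to $K$. Indeed, by Lemma 2, teachers at distance $3\varepsilon$ have Kullback–Leibler divergence at most $K\varepsilon^2/\nu^2$ per label.

**Remark 2.** A large degree does not make the network linear. By Lemma 3(d), every hidden unit keeps a curvature $p_{\ell,j}\ge1/K$. Walks that return to a node also matter, since the diagonal of $S^2$ is about one. The proof retains these walks and does not treat the hidden pre-activations as Gaussian.

**Remark 3.** The exponent $C$ grows with the depth and has not been optimized. The theorem does not cover a fixed degree with growing width.

## 4 Training Dynamics

The approximate gradient $\psi$ is never updated, so the iterates must remain in a region where it is accurate. After reordering the teacher's units to match $\theta_0$, define

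$$
\mathcal W_r=\{\theta:\ \theta\text{ has unit rows and }|\theta-\theta_*|\le r\}.
$$

**Theorem 3.** *There is a radius $r\ge1/K$, independent of $\Delta$, with the following property. Suppose Assumptions 1–3 hold, $\Delta\ge K$, $\beta\le1/K$, $\varepsilon\le r$ and $\theta_0\in\mathcal W_r$. Run Algorithm 2 with batches of size $K(1+\nu^2/\varepsilon^2)\log^2(2/\varepsilon)$. With probability at least $0.99$, every iterate satisfies*

$$
\theta_t\in\mathcal W_r,\qquad |\theta_t-\theta_*|\le2^{-t}r+\varepsilon/2+K\beta .
$$

## 5 Conclusion

We proved that well-conditioned ReLU GNNs of any fixed depth can be recovered in polynomial time on locally tree-like regular graphs of large degree. Boundary moments separate the layers, and an approximate gradient removes the bias left by the finite degree. Bounded degree, irregular graphs and growing depth remain open.

## Broader Impact

This work is theoretical and reports no experiments. It shows that, in an idealized setting, passively observed predictions determine all the weights of a deep GNN efficiently. This may be relevant to the confidentiality of deployed models.

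## Appendix A: Proofs of the Main Results

### A.1 Useful Results

We use three standard facts about a standard Gaussian vector $Z$:

- Integration by parts: $\mathbb E[Z_iF]=\mathbb E[\partial_iF]$.
- The Poincaré inequality: $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- Concentration: a centered $\Lambda$-Lipschitz scalar function satisfies $\mathbb P(|F|>t)\le2e^{-t^2/(2\Lambda^2)}$.

The adjacency operator of $\mathbb T$ has norm $2\sqrt{\Delta-1}$ on $\ell^2$ (Kesten 1959), so $\|S\|_{\rm op}\le3$.

**Result 1 (Robust Jennrich algorithm; Bhaskara et al. 2014, Theorem 2.3).** *Let $T=\sum_{j\le d}b_j\otimes b_j\otimes g_j\in\mathbb R^{d\times d\times d'}$. Suppose the singular values of $(b_1,\dots,b_d)$ and the norms $|g_j|$ lie in $[1/R,R]$. Suppose the lines spanned by the $g_j$ have pairwise angles at least $1/R$. Given $T$ with entrywise error $\gamma\le1/\operatorname{poly}(d,d',R)$, a randomized polynomial-time algorithm returns $d$ rank-one tensors. With high probability, they match the terms of $T$, up to order, within $\gamma\operatorname{poly}(d,d',R)$.*

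Repeating the algorithm, and keeping a run that is close to a majority of the runs, reduces its failure probability to $1/(100L)$.

Expectations under known weights are treated as exact until the proof of Theorem 2, which accounts for simulation error.

### A.2 Proofs of Lemmas and Theorems

#### Proof of Lemma 1

The fields are centered by construction. They are $K$-Lipschitz because $\|S\|_{\rm op}\le3$ and $\sigma$ is 1-Lipschitz. In particular, all their moments of fixed order are at most $K$.

Almost everywhere, the Jacobian of $z^\ell$ in $X$ is a product of $\ell$ operators $S\otimes W_i$, separated by diagonal $0/1$ matrices. Let $S_0$ be $S$ with the entries of the deleted edges set to zero. Then $\|S-S_0\|_{\rm op}\le2\Delta^{-1/2}$.

Replace $S$ by $S_0$ in the product, keeping the diagonal matrices fixed. This changes the product by at most $K\Delta^{-1/2}$ in operator norm, and the new product has no entries linking $v$ to the complement of $Z$. Hence the Jacobian of $z_v^\ell$ in the features outside $Z$ has norm at most $K\Delta^{-1/2}$. Apply the Poincaré inequality conditionally on $X_Z$. ∎

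#### Proof of Lemma 2

It suffices to treat scalar fields. Expand $F_v=\sum_{k\ge1}F_{v,k}$ by Hermite degree and set $F_v^\sharp=\sum_kk^{-1/2}F_{v,k}$. This map is linear, commutes with automorphisms, and satisfies $\mathbb E|\nabla F_v^\sharp|^2=\mathbb EF_v^2$.

The number $w(v,u)=\|\nabla_{x_u}F_v^\sharp\|_2$ depends only on the distance between $u$ and $v$. Therefore

$$
\|SF\|_2^2\le\sum_u\Big(\sum_vS_{ov}w(v,u)\Big)^2
=\sum_u\Big(\sum_vS_{uv}w(v,o)\Big)^2
\le9\sum_vw(v,o)^2=9\|F\|_2^2 .
$$

The first equality uses, for each $u$, an automorphism that exchanges $o$ and $u$.

Centering contracts $L^2$, so two networks satisfy

$$
\|h^\ell-h'^\ell\|_2\le\|z^\ell-z'^\ell\|_2\le K|W_\ell-W'_\ell|+K\|h^{\ell-1}-h'^{\ell-1}\|_2 .
$$

Induction on $\ell$ proves the second claim. ∎

#### Proof of Lemma 3

A boundary node below $w\in V_{\ell+1}$ is at distance $\ell+1$ from $w$. It can therefore affect $m_w$ only through the child of $w$ above it. If $w$ has $k\in\{\Delta-1,\Delta\}$ children, the chain rule gives

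$$
\partial_wm_w=\sqrt{k/\Delta}\cdot\frac1k\sum_{v\text{ child of }w}\Gamma_vW_\ell\,\partial_vm_v .\tag{2}
$$

For $v\in V_1$ with $k$ children, $\partial_vm_v=\sqrt{k/\Delta}\,I$. Thus all these Jacobians are bounded by $K$ almost surely. Integration by parts gives $M_\ell=\mathbb E\,\partial_vm_v$, so (a) holds for $\ell=1$. We show that (a) at level $\ell$ implies (b)–(d) at level $\ell$ and (a) at level $\ell+1$.

*Part (b).* The variable $m_v-M_\ell\varphi_v$ has average $\zeta_v$ over $\varphi_v$. Its Jacobian in $\varphi_v$ is $\partial_vm_v-M_\ell\approx0$. The conditional Poincaré inequality proves (b).

*Part (c).* Write $\bar z_{v,j}=\zeta+b^\top\varphi_v$, where $b=b_{\ell,j}$ and $\zeta=(W_\ell\zeta_v)_j$. By (a), $s=|b|$ lies in $[1/K,K]$. Since $\zeta$ is independent of $\varphi_v$, the density of $\bar z_{v,j}$ is at most $1/s$. For every $t>0$,

$$
\mathbb P(|z_{v,j}|\le\tau)\le2(\tau+t)/s+\|z_v-\bar z_v\|_2^2/t^2 .
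$$

Take $t$ to be a small negative power of $\Delta$. Similarly, the $j$-th gates of $z'$ and $z_v$ differ with probability at most $\mathbb P(|z_{v,j}|\le t)+\|z'-z_v\|_2^2/t^2$. This proves (c).

*Part (d).* By (c) and $\Delta\ge K$, we have $\mathbb E|z_{v,j}|\ge1/K$. Since $z_{v,j}$ is centered, Cauchy–Schwarz gives

$$
D_{\ell,j}\ge\frac{(\mathbb E|z_{v,j}|/2)^2}{\mathbb Ez_{v,j}^2}\ge\frac1K .
$$

Next, let $q=\mathbb P(|\zeta|\le s)$. Then

$$
\frac1s\ge p_{\ell,j}=\frac{\mathbb E\,e^{-\zeta^2/(2s^2)}}{s\sqrt{2\pi}}\ge\frac q{5s},
$$

so it remains to bound $q$ from below. The variable $\zeta$ is centered and $\Lambda$-Lipschitz for some $\Lambda\in[s,K]$. We are done unless $q\le s^2/(32\Lambda^2)$.

In that case $\mathbb E|\zeta|\ge s/2$. The same Cauchy–Schwarz argument shows that each sign of $\zeta$ has probability at least $s^2/(16\Lambda^2)$. Hence each of the events $\zeta>s$ and $\zeta<-s$ has probability at least $s^2/(32\Lambda^2)$. The truncation of $\zeta$ to $[-s,s]$ then has variance at least $s^4/(32\Lambda^2)$. By the Poincaré inequality, this variance is at most $\Lambda^2q$. Thus $q\ge1/K$.

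*The inductive step.* For each child $v$ of $w$, replace $z_v$ by its conditional expectation given the features in the subtree of $v$. By Lemma 1 and (c), the resulting gate matrix satisfies $\tilde\Gamma_v\approx\Gamma_v$. These matrices are independent and bounded, so $k^{-1}\sum_v\Gamma_v\approx D_\ell$.

Equation (2) now gives $\partial_wm_w\approx D_\ell B_\ell$, and taking expectations gives $M_{\ell+1}\approx D_\ell B_\ell$. Finally, $s_{\min}(D_\ell W_\ell M_\ell)\ge1/K$. This dominates the approximation error once $\Delta$ exceeds a larger power of $2d\kappa$. ∎

#### Proof of Lemma 4

By Lemma 3 and integration over $\varphi_v$ with $\zeta_v$ fixed,

$$
\mathbb E[\mathbf 1\{z_{v,j}>0\}\varphi_v]\approx\mathbb E[\mathbf 1\{\bar z_{v,j}>0\}\varphi_v]=p_{\ell,j}b_{\ell,j}.\tag{3}
$$

Also $\partial_oh_o\approx\Gamma_oB_L$. Put $H=B_L^\top\operatorname{diag}(a_jp_{L,j})$. One integration by parts, together with (3), gives

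$$
\mathbb E[h_o\varphi^\top]\approx D_LB_L,\qquad U_1\approx a^\top D_LB_L,\qquad U_2=\mathbb E[\varphi\,\partial_of]\approx HB_L .\tag{4}
$$

*Layers $\ell<L$.* Let $g_{\ell,j}$ be column $j$ of

$$
G_\ell=HW_LD_{L-1}W_{L-1}\cdots D_{\ell+1}W_{\ell+1},
$$

where $G_{L-1}=HW_L$. Every factor has singular values in $[1/K,K]$, which gives the bounds on norms and angles. Lemma 3(a) gives $HB_L\approx G_\ell D_\ell B_\ell$, which is the formula for $U_2$.

Fix $v\in V_\ell$, and let $v=v_\ell,v_{\ell+1},\dots,v_L=o$ be its path to the root. Boundary features below $v$ affect $f$ only along this path, so

$$
\partial_vf=\Delta^{-(L-\ell)/2}\,a^\top\Gamma_{v_L}W_L\Gamma_{v_{L-1}}\cdots W_{\ell+1}\Gamma_vW_\ell\,\partial_vm_v .
$$

Since $\varphi=|V_\ell|^{-1/2}\sum_{v\in V_\ell}\varphi_v$, integration by parts in $\varphi_{v,r}$ gives

$$
\mathbb E[f(\varphi_{v,r}\varphi_{v,s}-\delta_{rs})\varphi_t]
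=\mathbb E[(\partial_vf)_r\varphi_{v,s}\varphi_t]+|V_\ell|^{-1/2}\delta_{rt}\,\mathbb E[f\varphi_{v,s}].
$$

Sum over $v$ and divide by $|V_\ell|^{1/2}$. The last terms contribute $|V_\ell|^{-1/2}\delta_{rt}\mathbb E[f\varphi_s]\approx0$. The first terms are equal by symmetry, and $|V_\ell|^{1/2}\Delta^{-(L-\ell)/2}\approx1$. Therefore

$$
(T_\ell)_{rst}\approx\Big(\mathbb E\big[\varphi_t\,a^\top\Gamma_{v_L}W_L\Gamma_{v_{L-1}}\cdots W_{\ell+1}\Gamma_v\,\varphi_{v,s}\big]B_\ell\Big)_r .\tag{5}
$$

Delete the edges of the path, and let $Z_i$ be the component of $v_i$. Each $Z_i$ is cut out by at most two edges. By Lemmas 1 and 3(c), $\Gamma_{v_i}\approx\tilde\Gamma_i$ for a gate matrix $\tilde\Gamma_i$ that depends only on $X_{Z_i}$. The vector $\varphi_v$ depends only on $X_{Z_\ell}$. Moreover $\varphi\approx\mathbb E[\varphi\mid X_{Z_L}]$, since $Z_L$ contains all but a $1/\Delta$ fraction of the boundary.

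Make these replacements in (5), factor the expectation by independence, and undo the replacements in each factor. The gates are bounded and the other random factors are Gaussian, so each replacement costs at most $K\Delta^{-c}$ by Cauchy–Schwarz.

By (3), the root factor $\mathbb E[\varphi_ta^\top\Gamma_o]$ is approximately row $t$ of $H$. The last factor $\mathbb E[\Gamma_v\varphi_{v,s}]$ is approximately $\operatorname{diag}(p_{\ell,j}(B_\ell)_{js})$. The intermediate gates contribute their means. Hence

$$
(T_\ell)_{rst}\approx\sum_j(G_\ell)_{tj}\,p_{\ell,j}\,(B_\ell)_{js}(B_\ell)_{jr}.
$$

*The last layer.* Replace $m_o$ by $\bar m_o$ in both $f$ and $P$. By Lemma 3(b), Cauchy–Schwarz and the moment bounds, $T_L$ changes by at most $K\Delta^{-c}$. With $\zeta_o$ fixed, $\mathsf D_r$ is now the total derivative in $\varphi_r$. Integrate by parts twice. Since $\sigma''$ is the point mass at zero,

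$$
T_L\approx\sum_jp_{L,j}\,b_{L,j}\otimes b_{L,j}\otimes a_jN_j,\qquad 
N_j=\mathbb E[\bar m_o\bar m_o^\top\mid\bar z_{o,j}=0].
$$

Set $g_{L,j}=a_jN_j$. Given $\zeta_o$ and $\bar z_{o,j}=0$, the component of $\varphi$ along $b_{L,j}$ has size at most $K|\zeta_o|$, and its orthogonal component remains standard Gaussian. The conditioning reweights $\zeta_o$ by a factor of at most $1/(|b_{L,j}|p_{L,j})\le K$. Thus $|N_j|\le K$.

Let $w_i^\top$ be the rows of $W_L$. The orthogonal Gaussian component shows that

$$
w_j^\top N_jw_j=0,\qquad w_i^\top N_jw_i\ge s_{\min}(B_L)^2\ge1/K\quad(i\ne j).
$$

Since $N_j$ is positive semidefinite and $d\ge2$, its norm and trace are at least $1/K$. The unit matrix $w_jw_j^\top$ is orthogonal to $N_j$ and has inner product at least $1/K$ with each other $N_i$. This gives the bound on angles. ∎

#### Proof of Lemma 5

Put $\gamma'=\gamma+\Delta^{-c}$. Suppose inductively that, after reordering the teacher's units, the first $\ell-1$ layers have error at most $K\gamma'$. Lemma 2 gives

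$$
\|\hat m_v-m_v\|_2+|\hat M_\ell-M_\ell|\le K\gamma'.
$$

It follows that $|\hat T_\ell-T_\ell|\le K\gamma'$. For $\ell=L$, this uses Cauchy–Schwarz and the fact that $P$ is quadratic in $(m,M)$, with coefficients polynomial in $\varphi$.

By Lemmas 3 and 4, Result 1 applies. Drop the layer index and reorder the units of layer $\ell$. There are signs $s'_j$ such that, up to errors $K\gamma'$,

$$
\hat b_j=s'_j\,b_j/|b_j|,\qquad \hat g_j=p_j|b_j|^2g_j .
$$

By Lemma 4, the statistic that defines $s_j$ is within $K\gamma'$ of

$$
s'_j\,p_jD_j|b_j|^3|g_j|^2\quad(\ell<L),\qquad 
s'_j\,p_jD_j|b_j|^3a_j\operatorname{Tr}g_j\quad(\ell=L).
$$

The factor multiplying $s'_j$ is at least $1/K$. Hence $s_j=s'_j$ once $\gamma'$ is below a sufficiently small inverse polynomial.

Since $b_j^\top M_\ell^{-1}$ is row $j$ of $W_\ell$, we obtain $|\hat W_\ell-W_\ell|\le K\gamma'$. This completes the induction. Finally, $U_1=a^\top\mathbb E[h_o\varphi^\top]$ exactly, and this matrix has least singular value at least $1/K$ by (4). Thus $|\hat a-a|\le K\gamma'$.

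To prove (1), run Algorithm 1 with the exact values $\mathbb E[f_\theta\chi]$. Every test function satisfies $\|\chi\|_4\le K$, because the estimated weights have unit rows. These values are therefore accurate to $\gamma=K\|f_\theta-f_{\theta'}\|_2$ for both teachers.

If $\gamma\le1/K$, then with positive probability the output is within $K\gamma'$ of both $\theta$ and $\theta'$, and the triangle inequality gives (1). Otherwise (1) holds after enlarging $K$, since $\Theta(2\kappa)$ has diameter at most $K$. ∎

#### Proof of Lemma 6

Fix a unit direction $\delta=(\delta W_1,\dots,\delta W_L,\delta a)$. Unmarked fields are those of $\theta_*$, and $\Gamma^\ell$ is the field of gates of $z^\ell$. Define $\dot h^0=0$ and

$$
\dot z^\ell=\delta W_\ell\,m^\ell+W_\ell S\dot h^{\ell-1},\qquad 
\dot h^\ell=\Gamma^\ell\dot z^\ell-\mathbb E[\Gamma^\ell\dot z^\ell].
$$

Set $J\delta=\delta a^\top h_o+a^\top\dot h_o^L$. These quantities are linear in $\delta$ and have $L^2$ norm at most $K$ by Lemma 2.

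*Claim.* Let $\alpha\in(0,1)$ and $\Delta\ge(K/\alpha)^C$. For each $\ell$ there are a field $F$ and a number $1\le R\le(K/\alpha)^C$ such that $\|\dot z^\ell-F\|_2\le\alpha$, the coordinates of $F$ are bounded by $R$, and $F$ is $R$-Lipschitz.

It suffices to find a centered $\Lambda$-Lipschitz approximation with $\Lambda\le(K/\alpha)^C$. Indeed, its coordinates have $L^4$ norm $O(\Lambda)$, so truncating them at $\Lambda^2/\alpha$ costs at most $K\alpha$ in $L^2$. We may then rescale $\alpha$.

For $\ell=1$, the field $\dot z^1$ is itself centered and $K$-Lipschitz. Given $F$ and $R$ at level $\ell$, set $\tau=(\alpha/R)^2$ and

$$
F'_{v,j}=\min\{1,\sigma(z_{v,j}^\ell)/\tau\}\,F_{v,j}.
$$

This field is $(KR/\tau)$-Lipschitz. All nodes of $\mathbb T$ are equivalent, so Lemma 3(c) applies at each of them. If $\Delta^{-c}\le\tau$, it gives

$$
\|\Gamma^\ell\dot z^\ell-F'\|_2\le\alpha+KR\sqrt\tau\le K\alpha .
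$$

By Lemma 2, the centered field $\delta W_{\ell+1}m^{\ell+1}+W_{\ell+1}S(F'-\mathbb EF')$ is within $K\alpha$ of $\dot z^{\ell+1}$. It is $(KR/\tau)$-Lipschitz. This proves the claim.

Now fix $t>0$ and consider

$$
\omega(z,s)=\frac{\sigma(z+ts)-\sigma(z)}t-\mathbf 1\{z>0\}s .
$$

This function is 1-Lipschitz in $s$, vanishes at $s=0$, and vanishes when $|z|>t|s|$. Hence, coordinatewise,

$$
|\omega(z^\ell,\dot z^\ell)|\le|\dot z^\ell-F|+R\,\mathbf 1\{|z^\ell|\le tR\}.
$$

For $t\le\tau/R$, Lemma 3(c) gives $\|\omega(z^\ell,\dot z^\ell)\|_2\le K\alpha$.

Mark the fields of $\theta_*+t\delta$ by a tilde, and let $E_\ell=\|\tilde h^\ell-h^\ell-t\dot h^\ell\|_2/t$. We have

$$
\tilde z^\ell-z^\ell-t\dot z^\ell=W_\ell S(\tilde h^{\ell-1}-h^{\ell-1}-t\dot h^{\ell-1})+t\,\delta W_\ell(\tilde m^\ell-m^\ell).
$$

Lemma 2 therefore gives $E_\ell\le KE_{\ell-1}+Kt+K\alpha$, with $E_0=0$. For $t\le(\alpha/K)^C$, it follows that

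$$
\|f_{\theta_*+t\delta}-f_{\theta_*}-tJ\delta\|_2\le K\alpha t .
$$

Rescaling $\alpha$ completes the proof. ∎

#### Proof of Theorem 2

Take $r$ from Theorem 3, whose proof below uses only the lemmas. Replacing $\varepsilon$ by $\min(\varepsilon,r)$ changes only $K$.

Given the earlier batches, each test function $\chi$ in Algorithm 1 is fixed and satisfies $\|\chi\|_4\le K$. Thus $y\chi$ has variance at most $K(1+\nu^2)$, and its mean is within $K\beta$ of $\mathbb E[f_{\theta_*}\chi]$. There are at most $K$ tests.

By Chebyshev's inequality, $K(1+\nu^2)$ labels make all sampling errors smaller than any prescribed inverse polynomial, with probability $0.99$. For a sufficiently large exponent in $\Delta\ge K$ and $\beta\le1/K$, Lemma 5 then gives $\theta_0\in\mathcal W_r$. Theorem 3 gives the stated error and number of labels.

It remains to implement the expectations under known weights. These are the centering vectors, the matrices $\hat M_\ell$ and $\mathbb E[\hat h_o\varphi^\top]$, and $\Xi$. Each is the mean of a function with variance at most $K$ that can be evaluated on a simulated ball in time $K\Delta^L$.

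An error $\eta$ in the centering vectors changes every network value by at most $K\Delta^L\eta$. All inverted matrices have inverse norm at most $K$, and the empirical moments involved are polynomially bounded by Markov's inequality. Choose the simulation accuracy to be a small inverse polynomial in $n$, $\Delta^L$ and $1/\varepsilon$. With probability $0.99$, its effect is absorbed by $\gamma$ in Lemma 5 and is at most $\varepsilon/16$ in each refinement step, as allowed for below.

The simulations take polynomial time, and the failure probabilities sum to less than $0.05$. ∎

#### Proof of Theorem 3

Fix $K_1=(2d\kappa)^C$ that bounds $\kappa$, $\sqrt{\dim\mathcal T}$, the norm of $J$, and the constant in (1). Put $\alpha=1/(256K_1^2)$. Choose an inverse polynomial $\rho\le\alpha$ such that Lemma 6 applies with this $\alpha$ whenever $|e|\le2\rho$. Set $r=\alpha\rho$.

None of these choices depends on $\Delta$. We now require that $\Delta$ be large enough for Lemma 6, that $\Delta^{-c}\le r$ in (1), and that $32K_1\beta\le r$.

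*The approximate gradient is accurate.* Apply Lemma 6 at $\theta_0+\rho q_i$ and at $\theta_0$. This gives $\|\psi_i-Jq_i\|_2\le3\alpha$. Hence, for every vector $s$,

$$
\|s^\top\psi-JQs\|_2\le3\alpha K_1|s|.\tag{6}
$$

*The matrix $\Xi$ is well conditioned.* Let $\delta\in\mathcal T$ be a unit vector, and put $\theta'=\Pi(\theta_0+\rho\delta)$ and $e=\theta'-\theta_*$. Orthogonality of the rows gives $|e-\rho\delta|\le r+\rho^2\le2\alpha\rho$. Thus $\rho/2\le|e|\le2\rho\le1/(2\kappa)$, and $\theta'\in\Theta(2\kappa)$.

Every nontrivial reordering moves $\theta_*$ by at least $1/\kappa$. To see this, take the first reordered layer: its columns are unchanged, and its distinct rows are at least $1/\kappa$ apart. Therefore $\operatorname{dist}(\theta',\theta_*)=|e|$. By (1) and Lemma 6,

$$
\rho/2\le K_1\big(\rho\|J\delta\|_2+2\alpha\rho K_1+2\alpha\rho+\alpha\rho\big).
$$

Together with (6), this gives

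$$
\|s^\top\psi\|_2\ge\Big(\frac1{2K_1}-8\alpha K_1\Big)|s|\ge\frac{|s|}{4K_1}.
$$

The least-squares map $\mathcal R(F)=\Xi^{-1}\mathbb E[\psi F]$ consequently has norm at most $4K_1$ on $L^2$. It satisfies $\mathcal R(s^\top\psi)=s$.

*The population step contracts.* Let $\theta\in\mathcal W_r$, $e=\theta-\theta_*$ and $s=Q^\top e$. Corresponding unit rows $w,w_*,w_0$ of $\theta,\theta_*,\theta_0$ satisfy

$$
\langle w-w_*,w_0\rangle=\big\langle w-w_*,\,w_0-\tfrac12(w+w_*)\big\rangle .
$$

Thus $|e-Qs|\le2r|e|\le2\alpha|e|$. Lemma 6 and (6) give

$$
\|f_\theta-f_{\theta_*}-s^\top\psi\|_2\le6\alpha K_1|e|.
$$

Since $\psi$ is a function of $X$, we also have $|\mathcal R(\xi)|\le4K_1\beta$. Hence

$$
|\theta+Q\mathcal R(y-f_\theta)-\theta_*|\le(2\alpha+24\alpha K_1^2)|e|+4K_1\beta\le|e|/8+4K_1\beta .\tag{7}
$$

*The sampling error is small.* The coordinates of $\psi$ and the function $F=f_\theta-f_{\theta_*}$ are centered and $K$-Lipschitz in $X$. Lemma 2 gives $\|F\|_2\le K|e|$. Split according to whether $|\psi|$ exceeds $K\sqrt{\log(2/\varepsilon)}$, and use Gaussian concentration and Cauchy–Schwarz on the tail. This yields

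$$
\mathbb E\big|\Xi^{-1}\psi\,(y-f_\theta)\big|^2\le K\big(\nu^2+|e|^2\log(2/\varepsilon)+\varepsilon^2\big).
$$

With the stated batch size, Chebyshev's inequality bounds the sampling error of one step by $|e|/8+\varepsilon/16$, except with probability $0.01/\lceil\log_2(2/\varepsilon)\rceil$. Allow a further $\varepsilon/16$ for simulation.

The map $\Pi$ is a nearest-point projection onto a set containing $\theta_*$, so it at most doubles the distance to $\theta_*$. By (7),

$$
|\theta_{t+1}-\theta_*|\le\tfrac12|\theta_t-\theta_*|+\varepsilon/4+8K_1\beta .
$$

The right side is at most $r$, so the iterates remain in $\mathcal W_r$. A union bound over the steps and summation of the recursion give

$$
|\theta_t-\theta_*|\le2^{-t}r+\varepsilon/2+16K_1\beta .\qquad∎
$$

#### Proof of Corollary 1

Let the columns of $O\in\mathbb R^{d_{\rm in}\times d}$ be an orthonormal basis of the row space of $W_1$. The teacher is a square network on the features $O^\top x_v$. Hence

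$$
\mathbb E[f(\varphi\varphi^\top-I_{d_{\rm in}})]=OU_2O^\top ,
$$

where $s_{\min}(U_2)\ge1/K$ by (4).

With $K(1+\nu^2)d_{\rm in}^2/\eta^2$ labels, this matrix is estimated within $\eta+\sqrt2\beta$ in operator norm, with probability $0.99$. Let $\hat O$ contain the top $d$ singular vectors of the estimate. The Davis–Kahan theorem gives

$$
\|\hat O\hat O^\top-OO^\top\|_{\rm op}\le K(\eta+\beta).
$$

Replace $W_1$ by the row normalization $W_1'$ of $W_1\hat O\hat O^\top$. Then $|W_1-W_1'|\le K(\eta+\beta)$ and $\|(W_1-W_1')m^1\|_2\le2|W_1-W_1'|$. The recursion in Lemma 2 shows that the output changes by at most $K(\eta+\beta)$ in $L^2$, with no dependence on $d_{\rm in}$.

The modified teacher is a square network in $\Theta(2\kappa)$ on the standard Gaussian features $\hat O^\top x_v$. On fresh labeled nodes, it satisfies Assumption 3 with parameters $\nu+K$ and $K(\eta+\beta)$. Take $\eta=\varepsilon/K$, apply Theorem 2 with accuracy $\varepsilon/2$, and multiply the recovered first layer by $\hat O^\top$. ∎
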